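\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lh}{\widehat{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cnf}{\mathrm{cnf}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\cls}{\mathrm{cls}}

\title{Sequential Conformal Risk Control without\\ Upstream Monotonicity, at the Optimal Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Object detectors and other prediction pipelines are tuned one parameter after another, and each loss depends on the parameters chosen before it. Sequential Conformal Risk Control (SeqCRC), due to And\'eol et al., calibrates two such stages on a single data split. It needs the second loss to be monotone in the first parameter, and it can leave the whole second risk budget unused. We give a deterministic, single-split method that controls the risks of any number $K$ of stages under exchangeability, whatever the dependence on earlier parameters. SeqCRC is a special case. We then determine the price of this guarantee, that is, how far below its target the empirical risk must be pushed. With $n$ calibration points and losses of variation at most $M$ in each earlier parameter, our price is at most $9(M^{K-1}/n)^{1/K}$. Among deterministic permutation-invariant rules this is optimal in $n$, $K$ and $M$, up to an absolute constant. For two stages, the order $n^{-1/2}$ is optimal among all rules, even for i.i.d.\ data and monotone losses. Finally, at every regular i.i.d.\ distribution, the same method with the same tuning has expected price $O(1/n)$, and its test risks are within $O(1/n)$ of their targets.
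\end{abstract}

\section{Introduction}

Conformal prediction~\cite{vovk} and Conformal Risk Control (CRC)~\cite{crc} equip a trained model with a finite-sample, distribution-free guarantee by calibrating one scalar parameter. Many systems have several. In object detection, a confidence threshold decides which boxes are kept, and the right localization margin and label sets depend on that threshold. When one sample serves to choose all these parameters, the later losses are evaluated at a data-dependent point, and the CRC argument no longer applies.

And\'eol, Mossina, Mazoyer and Gerchinovitz~\cite{seqcrc} solved this problem for two stages with SeqCRC. Their main theorem assumes that the second-stage losses are non-increasing in the confidence parameter. As they explain, detection losses violate this assumption, because a new box changes the matching with the ground truth. They therefore replace each loss by a monotone upper bound, at a cost that need not vanish as the sample grows. The theorem also gives no bound on conservativeness, and none holds in general (Remark~\ref{rmk:waste}).

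After reviewing related works and describing the setting (Section~\ref{sec:setting}), we prove the following results in Section~\ref{sec:method}.
\begin{enumerate}
\item We introduce \emph{Paced Conformal Risk Control} (PaceCRC). It is valid in finite samples for any number $K$ of stages, under exchangeability, with no monotonicity in earlier parameters (Theorem~\ref{th:main}(i)). One instance of it equals SeqCRC for monotone losses, and is never more conservative than monotonized SeqCRC otherwise (Corollary~\ref{cor:seqcrc}).
\item For losses of variation at most $M$ in each earlier parameter, we bound its conservativeness on every sample without ties by $9\rho$, where
\begin{equation}\label{eq:rho}
\rho=\min\bigl\{1,\,(M^{K-1}/n)^{1/K}\bigr\},
\end{equation}
and we bound its test risks from below (Theorem~\ref{th:main}(ii)--(iii)). In detection, $M$ is the maximal number of boxes per image.
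\item Without retuning, the method attains the one-stage order $1/n$ at all stages when the distribution is regular (Theorem~\ref{th:regular}).
\item No valid deterministic permutation-invariant rule achieves $\rho/400$. For two stages, no valid rule of any kind beats the order $n^{-1/2}$, even under the assumptions of~\cite{seqcrc} (Theorem~\ref{th:lower}).
\end{enumerate}
Section~\ref{sec:od} specializes these results to detection. The proofs are in the appendices. The paper is theoretical and reports no experiments.

\subsection{Related Works}

\textit{Sequential calibration.} The closest work is~\cite{seqcrc}, recalled in Section~\ref{sec:background}. Xu et al.~\cite{xu} treat two monotone stages, with a guarantee in expectation that is either asymptotic or based on data splitting. MultiRisk~\cite{multirisk} handles any number of stages on one split, with $O(1/n)$ tightness under additional conditions. Its losses have a specific form: a cost is paid when a given filter is the first to be triggered. For coverage events defined by fixed scores, exact reuse of one sample is established in~\cite{coins,yang}. When the scores depend on earlier calibrated thresholds, Yang et al.~\cite{yang} use fresh folds. Our validity result allows arbitrary dependence on the earlier thresholds and uses the whole sample at every stage.

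\textit{Non-monotone losses.} Angelopoulos~\cite{nonmono} and Prinster et al.~\cite{cpc} bound the excess risk by a stability constant, which has to be bounded or estimated separately. For i.i.d.\ data and a grid of $m$ parameters, Aldirawi et al.~\cite{aldirawi} lower the level by order $\sqrt{\log(m)/n}$. Their lower bound concerns the CRC selector and not all rules. Bai and Ramdas~\cite{bai} improve a given valid rule pointwise, also for multiple risks, by optimizing over hypothetical test points. We use the leave-one-out description of validity that appears in~\cite{nonmono} and \cite[Lemma~3.1]{bai}.

\textit{Origin of the tools.} Auxiliary thresholds at shifted levels come from the optimistic estimator of~\cite{seqcrc} and the hierarchy of thresholds in~\cite{multirisk}. Similar interlacing sequences, and smoothed bounds on local sensitivity, are standard in differential privacy~\cite{nissim,fang}. Replacing a loss by an envelope goes back to~\cite{crc}, and considering all selections that the test point could have caused is the idea behind~\cite{liang}. The score identity in the proof of Theorem~\ref{th:lower}(b) is the one used in fingerprinting arguments~\cite{dwork}. To our knowledge, the pacing step~\eqref{eq:G} and the rate~\eqref{eq:rho} are new.

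\section{Setting: Calibration in $K$ Stages}
\label{sec:setting}

\subsection{Problem Setup}

Let $N=n+1$. We observe a calibration sample $D=(Z_1,\dots,Z_n)$, and $Z_N$ is the test point. In detection, $Z_i$ is an annotated image and the detector is fixed.

Stage $k\in\{1,\dots,K\}$, where $K\ge2$, has a parameter $\lambda_k\in[0,1]$.\footnote{A compact parameter set in $\mathbb{R}$, such as a grid, reduces to this case by rescaling it and extending all functions across its gaps as right-continuous steps. We assume throughout that the quantities whose expectations we take are measurable.} It also has a finite nonempty family $\F_k$ of \emph{constraints} $(L,\alpha)$. Here $\alpha\in[0,1]$ is a level and $L(z;\lambda,t)\in[0,1]$ is a loss, which depends on the \emph{upstream} parameters $\lambda\in[0,1]^{k-1}$ and on the stage's own parameter $t$. A \emph{rule} maps $D$ to $\lh=(\lh_1,\dots,\lh_K)$. It is \emph{valid} if
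\begin{equation}\label{eq:valid}
\E\bigl[L(Z_N;\lh_{<k},\lh_k)\bigr]\le\alpha
\end{equation}
for all $k$ and all $(L,\alpha)\in\F_k$.

\subsection{The Price of a Rule}

Large parameters make~\eqref{eq:valid} easy to satisfy but give large prediction sets. We measure conservativeness by the part of the level that a rule gives up. Write $S_L(t)=\sum_{i=1}^nL(Z_i;\lh_{<k},t)$.

\begin{definition}
The \emph{price} of a rule at stage $k$ is
\[
p_k=\sup_{0\le t<\lh_k}\ \min_{(L,\alpha)\in\F_k}\Bigl(\alpha-\frac{S_L(t)}{n}\Bigr)_+ ,
\]
with $p_k=0$ if $\lh_k=0$.
\end{definition}

If $p_k<s$, then $\lh_k$ is no larger than any $t$ that brings all empirical risks of stage $k$ down to $\alpha-s$. The price is thus the effective correction to the level, and it directly bounds the size of the prediction sets.

\section{Paced Conformal Risk Control}
\label{sec:method}

\subsection{Background: CRC and SeqCRC}
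\label{sec:background}

We use the convention $\inf\varnothing=1$. For one non-increasing loss, CRC returns $\inf\{t:\sum_{i\le n}L(Z_i;t)+1\le N\alpha\}$. Its price is at most $1/n$.

SeqCRC has a first-stage loss $L^\cnf(z;t)$ and second-stage losses $L^\bullet(z;\lambda,t)$, where $\bullet\in\{\loc,\cls\}$. Let $\widetilde S(t)$ be the largest of the three sums $\sum_{i\le n}L^\cnf(Z_i;t)$ and $\sum_{i\le n}L^\bullet(Z_i;t,1)$. The method computes
\begin{gather*}
\lambda_+=\inf\{t:\widetilde S(t)+1\le N\alpha^\cnf\},\qquad
\lambda_-=\inf\{t:\widetilde S(t)\le N\alpha^\cnf\},\\
\lambda_+^\bullet=\inf\Bigl\{t:\sum_{i\le n}L^\bullet(Z_i;\lambda_-,t)+1\le N\alpha^\bullet\Bigr\}.
\end{gather*}

\begin{theorem}[Theorem 2 in \cite{seqcrc}, with loss bounds equal to one]\label{th:source}
Let the data be i.i.d. Let the losses be non-increasing and right-continuous in every parameter, with $L^\bullet(\cdot\,;1,1)=0$, and let $\alpha^\bullet\ge\alpha^\cnf+1/N$. Then $\E[L^\bullet(Z_N;\lambda_+,\lambda_+^\bullet)]\le\alpha^\bullet$. If $L^\cnf(\cdot\,;1)\le\alpha^\cnf$, then also $\E[L^\cnf(Z_N;\lambda_+)]\le\alpha^\cnf$.
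\end{theorem}

For losses that are not monotone in $\lambda$, \emph{monotonized} SeqCRC runs on $\sup_{\lambda'\ge\lambda}L^\bullet(z;\lambda',t)$.

\begin{remark}[SeqCRC can have a constant price]\label{rmk:waste}
Define
\begin{equation}\label{eq:gphi}
g(t)=(1-3t)_+-(3t-2)_+,\qquad \phi(t)=\min\{1,(3t-1)_+\},
\end{equation}
and take $\alpha^\cnf=1/4$, $\alpha^\bullet=1/2$, $n\ge3$. The losses $L^\cnf=(1+g(t))/4$ and $L^\bullet=(1-\phi(\lambda))(1-t)$ satisfy the assumptions of Theorem~\ref{th:source}. Here $\lambda_-\le1/3$, $\lambda_+\ge2/3$ and $\lambda_+^\bullet>0$. The second test risk is therefore $0$, and $p_2=1/2$ for every $n$.

Monotonization has a constant price even for smooth losses. With $L^\cnf=1-t$ and $L^\bullet=\lambda(1-t)$, the parameters tend to $(3/4,1/2)$, so that $p_2\to1/8$.
\end{remark}

\subsection{Risk Control with $K$ Dependent Parameters}

\subsubsection{Notation and assumptions}

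Validity rests on two assumptions.

\begin{assumption}\label{ass:exch}
The variables $Z_1,\dots,Z_N$ are exchangeable.
\end{assumption}

\begin{assumption}\label{ass:own}
Every loss $L(z;\lambda,t)$ is non-increasing and right-continuous in $t$.
\end{assumption}

Some condition must also exclude levels that no parameter can meet.

\begin{definition}\label{def:att}
A constraint $(L,\alpha)\in\F_k$ is \emph{attainable} if $L(z;\lambda,1)\le\alpha$ for all $(z,\lambda)$. It is also attainable if $k\ge2$ and there are an attainable $(L',\alpha')\in\F_{k-1}$ and $c>0$ such that $L(z;\lambda,1)-\alpha\le c\,(L'(z;\lambda)-\alpha')$ for all $(z,\lambda)$.
\end{definition}

For each $j<K$, the user supplies a \emph{pace} $\eta_j\in[0,1]$ and a \emph{clock} $V_j(z,t)\in[0,M]$, non-decreasing and right-continuous in $t$, where $M\ge1$. We set $\eta_K=0$, $V_K=0$, and
\[
\eps_j=\eta_j/M,\qquad W_j(t)=\sum_{i=1}^nV_j(Z_i,t).
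\]
To bound the price, we ask that the clocks record the changes of the later losses.

\begin{assumption}\label{ass:clock}
For every loss $L$ of every stage $k$, and all $z,\lambda,\lambda',t$,
\begin{equation}\label{eq:clock}
|L(z;\lambda,t)-L(z;\lambda',t)|\le\sum_{j<k}|V_j(z,\lambda_j)-V_j(z,\lambda'_j)|.
\end{equation}
Moreover, almost surely, the jumps of each $W_j$ are at most $M$, and for all $\lambda$ the jumps of $t\mapsto\sum_{i\le n}L(Z_i;\lambda,t)$ are at most $1$.
\end{assumption}

The jump conditions hold when no two calibration points jump at the same location. This is the usual no-ties condition behind conformal lower bounds.

\subsubsection{The PaceCRC method}

For $k=1,\dots,K$ in turn, the method defines a ladder of thresholds $(\lambda_k^r)_{r\in\mathbb{Z}}$, non-decreasing in $r$. It returns $\lh_k=\lambda_k^0$. The earlier ladders give the boxes
\[
Q_k^r=\prod_{j<k}[\lambda_j^{-r},\lambda_j^{r}],\qquad r\ge0 .
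\]
We will see that $Q_k^r$ contains every value that $\lh_{<k}$ can take after $r$ calibration points are replaced.

\medskip\noindent
\textbf{Step 1 (local envelopes).} For $r\in\mathbb{Z}$, let
\[
L^{[r]}(z;t)=\begin{cases}\sup_{\lambda\in Q_k^{r+1}}L(z;\lambda,t)&\text{if } r\ge-1,\\[2pt]
\inf_{\lambda\in Q_k^{-r-1}}L(z;\lambda,t)&\text{if } r\le-1.\end{cases}
\]
The two cases agree at $r=-1$, and $L^{[r]}=L$ when $k=1$. Define
\begin{equation}\label{eq:F}
F_k^r(t)=\max_{(L,\alpha)\in\F_k}\Bigl\{\sum_{i=1}^nL^{[r]}(Z_i;t)-N\alpha\Bigr\}+1+(1+\eta_k)\,r .
\end{equation}

\noindent
\textbf{Step 2 (pacing).} Define
\begin{equation}\label{eq:G}
G_k^r(t)=\sup_{u\in[t,1]}\bigl\{F_k^r(u)+\eps_k\bigl(W_k(u)-W_k(t)\bigr)\bigr\},\qquad
\lambda_k^r=\inf\{t:G_k^r(t)\le0\}.
\end{equation}

Step 1 secures validity by taking the worst case over those upstream values that a change of one point could produce. Step 2 keeps this worst case close to the actual loss. Indeed, $G_k^r$ is the smallest majorant of $F_k^r$ that decreases by at least $\eps_k$ per unit of $W_k$. One observation therefore cannot move the threshold across a region where the later losses change much, as it did in the first example of Remark~\ref{rmk:waste}. If $F_k^r$ already decreases that fast, Step 2 changes nothing.

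The rule is deterministic and permutation-invariant. Only the rungs $|r|\le K-k$ are needed at stage $k$, that is, $K^2$ scalar thresholds in total.

\subsubsection{Theoretical analysis of PaceCRC}

Our main result is the following. Recall $\rho$ from~\eqref{eq:rho}.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{ass:exch} and~\ref{ass:own} hold.
\begin{enumerate}
\item[(i)] For all clocks and paces, PaceCRC satisfies~\eqref{eq:valid} for every attainable constraint.
\item[(ii)] Suppose also that Assumption~\ref{ass:clock} holds and that $\eta_1,\dots,\eta_{K-1}>0$. Then, almost surely, for every $k$,
\begin{equation}\label{eq:price}
p_k\le s_k:=\eta_k+\frac{4k+1}{n}\prod_{j<k}\Bigl(1+\frac{M}{\eta_j}\Bigr).
\end{equation}
If stage $k$ has a single constraint $(L,\alpha)$, then
\begin{equation}\label{eq:twosided}
\E\bigl[L(Z_N;\lh_{<k},\lh_k)\bigr]\ge\alpha\,\PP(\lh_k>0)-2s_k .
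\end{equation}
\item[(iii)] If moreover $\eta_1=\dots=\eta_{K-1}=\min\{1,4\rho\}$, then \eqref{eq:price} and \eqref{eq:twosided} hold with $9\rho$ in place of $s_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The factor $\PP(\lh_k>0)$ accounts for problems in which even the smallest parameter is safe. It equals one if $L(z;\lambda,0)=1>\alpha$ for all $(z,\lambda)$.

\begin{corollary}\label{cor:seqcrc}
In the setting of Section~\ref{sec:background}, suppose that Assumptions~\ref{ass:exch} and~\ref{ass:own} hold, that $L^\bullet$ is right-continuous in $\lambda$, that $L^\bullet(\cdot\,;1,1)=0$, and that $\alpha^\bullet\ge\alpha^\cnf$. Take $K=2$, $\eta_1=0$ and $\F_2=\{(L^\bullet,\alpha^\bullet)\}$. Let $\F_1$ contain $L^\cnf$ and the two losses $\sup_{u\ge t}L^\bullet(z;u,1)$, all at level $\alpha^\cnf$. Then PaceCRC satisfies the conclusions of Theorem~\ref{th:source}. Its first parameter equals that of monotonized SeqCRC, and its second parameter is no larger. For monotone losses the two methods coincide.
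\end{corollary}
\begin{proof}
Here $G_k^r=F_k^r$, so $\lambda_1^0=\lambda_+$ and $\lambda_1^{-1}=\lambda_-$. Stage 2 takes a supremum over $[\lambda_-,\lambda_1^1]$, whereas monotonized SeqCRC takes it over $[\lambda_-,1]$. For monotone losses both are attained at $\lambda_-$. The two added losses vanish at $t=1$, so they are attainable, and hence so is $(L^\bullet,\alpha^\bullet)$. Apply Theorem~\ref{th:main}(i).
\end{proof}

The unequal loss bounds allowed in~\cite{seqcrc} are covered by dividing each stage by its bound. The constant $c$ in Definition~\ref{def:att} absorbs this rescaling.

The rate $\rho$ describes the worst case. The method does much better when each population risk crosses its level with a nonzero slope.

\begin{assumption}\label{ass:reg}
The data are i.i.d.\ with a law $P$, and each stage has a single constraint $(L_k,\alpha_k)$. Let $R_k(\lambda,t)=\E L_k(Z_1;\lambda,t)$ and $v_k(t)=\E V_k(Z_1,t)$. There are $c_1,c_2,\delta>0$ and a point $\lambda^*\in(\delta,1-\delta)^K$ such that, for every $k$, we have $R_k(\lambda^*_{<k},\lambda_k^*)=\alpha_k$ and
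\[
R_k(\lambda,t)-R_k(\lambda,u)\ge c_1(u-t),\qquad v_k(u)-v_k(t)\le c_2(u-t)
\]
whenever $\|\lambda-\lambda^*_{<k}\|_\infty\le\delta$ and $\lambda_k^*-\delta\le t\le u\le\lambda_k^*+\delta$.
\end{assumption}

\begin{theorem}\label{th:regular}
Fix $P$, the constraints and the clocks, and suppose that Assumptions~\ref{ass:own}--\ref{ass:reg} hold. There are $\eta_0>0$ and $C<\infty$ such that, for all $n$, all paces in $[0,\eta_0]$ and all $k$,
\[
\E[p_k]\le\frac Cn,\qquad \E\bigl[L_k(Z_N;\lh_{<k},\lh_k)\bigr]\ge\alpha_k-\frac Cn .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

The paces of Theorem~\ref{th:main}(iii) tend to zero. A single rule, which needs no knowledge of $P$, thus has worst-case price $O(\rho)$ and expected price $O(1/n)$ at every regular law. For attainable constraints, its risks at such a law lie in $[\alpha_k-O(1/n),\alpha_k]$.

\subsection{Optimality}

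The rules in the next theorem may use full knowledge of the loss functions.

\begin{theorem}\label{th:lower}
Let the data take values in $\{-1,1\}$.
\begin{enumerate}
\item[(a)] Let $K\ge2$ and $M\ge1$ be integers with $n\rho\ge400$, which holds as soon as $n\ge400^2$. There are continuous losses, at most $M$ per stage, that satisfy Assumptions~\ref{ass:own} and~\ref{ass:clock}, are attainable at level $1/2$, and have the following property. Every deterministic permutation-invariant rule that is valid for all exchangeable laws has $\max_kp_k>\rho/400$ on some sample.
\item[(b)] There are two continuous losses that satisfy the assumptions of Theorem~\ref{th:source} at levels $1/4$ and $1/2$, satisfy Assumption~\ref{ass:clock} with $M=1$, and have the following property. For $n\ge256$, every rule that is valid for all i.i.d.\ laws, possibly randomized or order-dependent, has
\[
\max\{\E[p_1],\E[p_2]\}\ge\frac1{256\sqrt n}
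\]
under some i.i.d.\ law.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By Theorems~\ref{th:main} and~\ref{th:lower}(a), the minimax price of deterministic permutation-invariant calibration lies between $\rho/400$ and $9\rho$. For fixed $M$, it tends to zero if and only if $K=o(\log n)$. Part (b) shows that the worst-case price $1/n$ of CRC is lost as soon as there is a second stage.

We close this section with three comments.

\textbf{On attainability.} Suppose that $L(z;1,\dots,1)\le\alpha$ for a loss $L$ of stage $k$ that is right-continuous in each parameter. Add to each $\F_j$, $j<k$, the loss $\sup_{u\ge t}L(z;\lambda_{<j},u,1,\dots,1)$ at level $\alpha$. Then $(L,\alpha)$ becomes attainable. This is the look-ahead device of~\cite{seqcrc}, and in this form it needs no ordering of the levels.

\textbf{On the clock assumption.} Validity does not use it. Some such assumption is needed for a vanishing price, since Theorem~\ref{th:lower}(a) gives a constant lower bound once $M^{K-1}\ge n$.

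\textbf{On the scope of the lower bounds.} They concern the price, and we do not claim that the gap in~\eqref{eq:twosided} is optimal. For instance, splitting the data into $K$ folds makes that gap $O(K/n)$, but each parameter is then estimated from only $n/K$ points. Part (a) relies on validity under exchangeability. If validity is required only for i.i.d.\ data, a union bound over a product grid, as in~\cite{aldirawi}, has a better worst-case order for $K\ge3$. That correction is at least of order $n^{-1/2}$ at regular laws too, where ours is $O(1/n)$.

\section{Application to Object Detection}
\label{sec:od}

Consider the prediction sets and losses of~\cite[Section~IV]{seqcrc}, with nearest-prediction matching and at most $M$ boxes per image after non-maximum suppression.

\subsection{Confidence, Localization and Classification}

Let $V_1(z,t)$ be the number of boxes of image $z$ with confidence at least $1-t$. If $V_1(z,t)=V_1(z,t')$, then the kept boxes, the matching and all later losses are the same at $t$ and $t'$. Otherwise the two counts differ by at least one. Hence~\eqref{eq:clock} holds for every matching distance, and the envelopes of Step 1 are extrema over finitely many sets of boxes.

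Localization and classification are calibrated in parallel, by two runs with $K=2$ that share their first stage. In the absence of ties, the price is at most $9\sqrt{M/n}$. Under Assumption~\ref{ass:reg} it is $O(1/n)$ in expectation.

\subsection{Controlling the Joint Risk Directly}

In~\cite[Corollary~1]{seqcrc}, the risk of $\max\{L^\loc,L^\cls\}$ is bounded by $\alpha^\loc+\alpha^\cls$, a bound that the experiments there often find loose. A third stage avoids this sum. Take $L^\loc$ at stage 2, and $L_3=\max\{L^\loc,L^\cls\}$ at stage 3 with a level $\alpha^{\mathrm{tot}}\ge\alpha^\loc$.

With full label sets, $L^\cls$ is nonzero only if the image contains objects and no box is kept, in which case $L^\loc=1$. So $L_3(z;\lambda,1)=L^\loc(z;\lambda)$, and the joint constraint is attainable whenever the localization constraint is. A clock for the margin is $V_2(z,t)=\sum_{m\ge1}(1-\ell_m(z,t))$, where $\ell_m$ is the localization loss when the $m$ most confident boxes are kept. Theorems~\ref{th:main} and~\ref{th:regular} then apply to the joint risk itself. Under their assumptions it lies in $[\alpha^{\mathrm{tot}}-O(1/n),\alpha^{\mathrm{tot}}]$.

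\section{Conclusion \& Future Works}

Sequential risk control on a single split needs each loss to be monotone only in its own parameter, at any depth. For deterministic permutation-invariant rules under exchangeability, its worst-case price is of order $(M^{K-1}/n)^{1/K}$. A rule that attains this order pays only $O(1/n)$ at regular laws.

Three questions remain. Our lower bound uses $M$ losses per stage, so the dependence on $M$ may be milder with a single loss. For $K\ge3$, we do not know whether upstream monotonicity improves the exponent $1/K$. Finally, our constants are not optimized. Since every fixed pace is valid, the best practical choice is a matter for experiments.

\appendices
\section{Proofs of the Guarantees}

Two samples of size $n$ are \emph{neighbors} if, up to ordering, they differ in at most one point. In particular, a sample is its own neighbor. We use the following facts without further mention. The function $F_k^r$ is non-increasing and $F_k^r\le G_k^r$. The function
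\begin{equation}\label{eq:slope}
G_k^r(t)+\eps_kW_k(t)=\sup_{u\ge t}\,\{F_k^r(u)+\eps_kW_k(u)\}
\end{equation}
is non-increasing, and hence so is $G_k^r$. Therefore $G_k^r(t)>0$ for $t<\lambda_k^r$, and $G_k^r(t)\le0$ for $t>\lambda_k^r$.

\subsection{Main theorem}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{Step 1: the ladders interlace.} We show by induction on $k$ that, for neighbors $D,D'$ and all $r\in\mathbb{Z}$,
\begin{equation}\label{eq:interlace}
\lambda_k^r(D')\le\lambda_k^{r+1}(D).
\end{equation}
Assume this for the stages before $k$. Taking $D'=D$ shows that their ladders are non-decreasing, so the boxes $Q_k^r$ are nonempty. Using the hypothesis in both directions gives
\begin{equation}\label{eq:boxes}
Q_k^r(D')\subseteq Q_k^{r+1}(D),\qquad r\ge0 .
\end{equation}
It follows that $L^{[r]}$ computed from $D'$ is at most $L^{[r+1]}$ computed from $D$. For $r\ge-1$, this compares suprema over $Q_k^{r+1}(D')\subseteq Q_k^{r+2}(D)$. For $r\le-2$, it compares infima over $Q_k^{-r-1}(D')\supseteq Q_k^{-r-2}(D)$.

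Replacing one point changes a sum of $[0,1]$-valued terms by at most $1$, and an increment of $W_k$ by at most $M$. Hence, for $t\le u$,
\begin{align}
F_k^r(u;D')&\le F_k^{r+1}(u;D)-\eta_k,\label{eq:I1}\\
\eps_k\bigl(W_k(u;D')-W_k(t;D')\bigr)&\le\eps_k\bigl(W_k(u;D)-W_k(t;D)\bigr)+\eta_k.\label{eq:I2}
\end{align}
Adding these gives $G_k^r(\cdot\,;D')\le G_k^{r+1}(\cdot\,;D)$, which implies~\eqref{eq:interlace}.

\medskip\noindent
\textbf{Step 2: proof of (i).} Fix $z_1,\dots,z_N$, and let $D_i$ be the sample without $z_i$. The $D_i$ are pairwise neighbors. By exchangeability and permutation invariance, it suffices to prove that every attainable $(L,\alpha)\in\F_k$ satisfies
\begin{equation}\label{eq:loo}
\sum_{i=1}^NL\bigl(z_i;\lh_{<k}(D_i),\lh_k(D_i)\bigr)\le N\alpha .
\end{equation}
We use induction on $k$. Let $t=\min_i\lh_k(D_i)$, attained at $i_0$.

If $t=1$, then $\lh_k(D_i)=1$ for all $i$. In this case~\eqref{eq:loo} follows from Definition~\ref{def:att}, either directly or through~\eqref{eq:loo} for $(L',\alpha')$ at stage $k-1$.

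If $t<1$, then $F_k^0(u;D_{i_0})\le0$ for all $u>t$. A supremum of non-increasing right-continuous functions is right-continuous, so $F_k^0(t;D_{i_0})\le0$. For each $i$ we have $\lh_k(D_i)\ge t$, and $\lh_{<k}(D_i)\in Q_k^1(D_{i_0})$ by~\eqref{eq:boxes}. The left-hand side of~\eqref{eq:loo} is thus at most
\[
1+\sum_{i\ne i_0}\ \sup_{\lambda\in Q_k^1(D_{i_0})}L(z_i;\lambda,t)\le N\alpha+F_k^0(t;D_{i_0})\le N\alpha .
\]

\noindent
\textbf{Step 3: the boxes are narrow in clock units.} From now on Assumption~\ref{ass:clock} holds. For $r\ge0$, define
\[
\Delta_j^r=W_j(\lambda_j^r)-W_j(\lambda_j^{-r}),\qquad T_k^r=\sum_{j<k}\Delta_j^r .
\]
Both are non-decreasing in $r$. By~\eqref{eq:clock}, every loss of stage $k$ satisfies, for all $t$,
\begin{equation}\label{eq:osc}
\sum_{i=1}^n\Bigl(\sup_{\lambda\in Q_k^r}L(Z_i;\lambda,t)-\inf_{\lambda\in Q_k^r}L(Z_i;\lambda,t)\Bigr)\le T_k^r .
\end{equation}
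Let $j<K$ and $r\ge1$. By~\eqref{eq:F} and~\eqref{eq:osc}, $F_j^r-F_j^{-r}\le T_j^{r+1}+4r$ everywhere, so the same bound holds for $G_j^r-G_j^{-r}$. For $\lambda_j^{-r}<t\le u<\lambda_j^r$, we have $G_j^{-r}(t)\le0<G_j^r(u)$. Since~\eqref{eq:slope} is non-increasing,
\[
\eps_j\bigl(W_j(u)-W_j(t)\bigr)\le G_j^r(t)-G_j^r(u)\le G_j^r(t)-G_j^{-r}(t)\le T_j^{r+1}+4r .
\]
Let $t\downarrow\lambda_j^{-r}$ and $u\uparrow\lambda_j^r$. The function $W_j$ is right-continuous, and its jump at $\lambda_j^r$ is at most $M\le M/\eta_j$. We obtain
\[
\Delta_j^r\le\frac M{\eta_j}\bigl(T_j^{r+1}+4r+1\bigr),
\]
which also holds trivially if $\lambda_j^{-r}=\lambda_j^r$.

Now fix $k$ and put $\xi_j=T_j^{k+2-j}+4k+1$ for $j\le k$. For $j<k$, the last bound with $r=k+1-j\le k$ gives $\xi_{j+1}\le(1+M/\eta_j)\xi_j$. Since $\xi_1=4k+1$,
\begin{equation}\label{eq:T}
T_k^2+4\le\xi_k\le(4k+1)\prod_{j<k}(1+M/\eta_j).
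\end{equation}

\noindent
\textbf{Step 4: proof of (ii).} Define the cost of pacing as $\Pi_k=\sup_{t<\lambda_k^1}(-F_k^1(t))_+$, with $\Pi_k=0$ if $\lambda_k^1=0$. For $t<\lambda_k^1$, \eqref{eq:F} and \eqref{eq:osc} give
\begin{equation}\label{eq:below}
\max_{(L,\alpha)\in\F_k}\{S_L(t)-n\alpha\}\ge F_k^1(t)-T_k^2-3\ge-(\Pi_k+T_k^2+3).
\end{equation}
Since $\lh_k\le\lambda_k^1$, this yields
\begin{equation}\label{eq:pk}
p_k\le(\Pi_k+T_k^2+3)/n .
\end{equation}

Next suppose that $\F_k=\{(L,\alpha)\}$. On the event $\{\lh_k>0\}$, let $t\uparrow\lambda_k^1$ in~\eqref{eq:below} and use the jump condition. This gives $S_L(\lambda_k^1)\ge n\alpha-\Pi_k-T_k^2-4$. Off this event, $S_L(\lambda_k^1)\ge0$. Apply the first inequality of Lemma~\ref{lem:swap} below with $A^r=Q_{k+1}^r$, $r=0$ and $h(z,A)=-\inf_AL(z;\cdot)$. Together with~\eqref{eq:osc}, it gives
\begin{equation}\label{eq:risk}
\E\bigl[L(Z_N;\lh_{<k},\lh_k)\bigr]\ge\frac{\E[S_L(\lambda_k^1)-T_k^1]}n\ge\alpha\,\PP(\lh_k>0)-\frac{\E[\Pi_k+2T_k^2+4]}n .
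\end{equation}
Note that \eqref{eq:osc}, \eqref{eq:pk} and \eqref{eq:risk} do not require positive paces.

Finally, for $t<\lambda_k^1$ we have $0<G_k^1(t)\le F_k^1(t)+\eta_kn$, so $\Pi_k\le\eta_kn$. Inserting this and~\eqref{eq:T} into~\eqref{eq:pk} and~\eqref{eq:risk} proves~(ii).

\medskip\noindent
\textbf{Step 5: proof of (iii).} If $4\rho>1$, both bounds are trivial. Otherwise $\rho^K=M^{K-1}/n$ and $1+M/\eta_j\le M/(2\rho)$. Hence $s_k\le4\rho+(4K+1)2^{1-K}\rho\le9\rho$.
\end{proof}

\subsection{Regular distributions}
\label{app:regular}

\begin{proof}[Proof of Theorem~\ref{th:regular}]
It suffices to treat large $n$, since $C$ can be enlarged. Constants, and the meaning of ``large'', do not depend on the paces or on $r$. We omit the stage index $k$ when it is clear, and write $S=S_{L_k}$.

\medskip\noindent
\textbf{Step 1: enclosing intervals.} For $r\ge1$, define
\begin{align*}
a^r&=\inf\{t:F^{-r}(t)\le0\},\\
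U^r&=\bigl\{u\in[a^r,1]:F^r(u)+\eps\bigl(W(u)-W(a^r)\bigr)>0\bigr\},\qquad b^r=\sup\bigl(U^r\cup\{a^r\}\bigr),
\end{align*}
and let $I^r=[a^r,b^r]$ and $\Omega^r=W(b^r)-W(a^r)$. We need three properties.

\textit{Step 1.a: $[\lambda^{-r},\lambda^r]\subseteq I^r$, and hence $\Delta^r\le\Omega^r$.} Since $F^{-r}\le G^{-r}$, we have $a^r\le\lambda^{-r}$. If $t>b^r$, then no $u\ge t$ lies in $U^r$. As $W(t)\ge W(a^r)$, this gives $G^r(t)\le0$. Thus $\lambda^r\le b^r$.

\textit{Step 1.b: $I^r(D')\subseteq I^{r+1}(D)$ for neighbors.} Exchanging $D$ and $D'$ in~\eqref{eq:I1} gives $a^{r+1}(D)\le a^r(D')$. Combined with \eqref{eq:I1} and \eqref{eq:I2}, this gives $U^r(D')\subseteq U^{r+1}(D)$. Finally, $a^r(D')\le\lambda^{-r}(D')\le\lambda^{r+1}(D)\le b^{r+1}(D)$.

\textit{Step 1.c: we have}
\begin{equation}\label{eq:drop}
\Pi\le\eps\,\Omega^1,\qquad S(a^r)-S(b^r)\le2T^{r+1}+4r+1+\eps\,\Omega^r .
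\end{equation}
First, $F^r(t)>-\eps\Omega^r$ for every $t<b^r$. Indeed, if $t<a^r$, then $F^r(t)\ge F^{-r}(t)>0$. Otherwise some $u\in U^r$ lies in $(t,b^r]$, and $F^r(t)\ge F^r(u)>-\eps\Omega^r$. Taking $r=1$ proves the first bound.

For the second bound we may assume $a^r<b^r$. By~\eqref{eq:osc} and the jump condition, the inequality just proved gives
\[
S(b^r)\ge N\alpha_k-T^{r+1}-2r-2-\eps\Omega^r .
\]
Also $F^{-r}(t)\le0$ for $t>a^r$. By~\eqref{eq:osc} and the right-continuity of $S$, we get $S(a^r)\le N\alpha_k+T^{r+1}+2r-1$. Subtracting proves~\eqref{eq:drop}.

\medskip\noindent
\textbf{Step 2: localization.} We claim that for every $k$ and $\gamma\in(0,\delta]$ there is $\beta>0$ with the following property. If $n$ is large and all paces are at most $\beta$, then with probability at least $1-e^{-\beta n}$,
\begin{equation}\label{eq:local}
I_j^r\subseteq[\lambda_j^*-\gamma,\lambda_j^*+\gamma]\qquad\text{for all } j\le k\text{ and }1\le r\le\beta n .
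\end{equation}
We use induction on $k$, the case $k=0$ being empty. Choose $\gamma'\in(0,\gamma]$ with $2Kc_2\gamma'\le c_1\gamma/8$, and let $\beta'$ be given by the claim for $(k-1,\gamma')$. By Assumption~\ref{ass:reg} and Hoeffding's inequality, outside an event of exponentially small probability,
\begin{gather*}
\sum_{j<k}\bigl(W_j(\lambda_j^*+\gamma')-W_j(\lambda_j^*-\gamma')\bigr)\le\tfrac14nc_1\gamma,\\
\sum_{i\le n}L_k(Z_i;\lambda^*_{<k},\lambda_k^*+\gamma)\le n\alpha_k-\tfrac34nc_1\gamma,\qquad
\sum_{i\le n}L_k(Z_i;\lambda^*_{<k},\lambda_k^*-\gamma)\ge n\alpha_k+\tfrac34nc_1\gamma .
\end{gather*}
Work on the intersection of this event with the one for $(k-1,\gamma')$. Take $\beta\le\min\{\beta'/2,c_1\gamma/8\}$ and $1\le r\le\beta n$. By Step 1.a, the box $Q_k^{r+1}$ lies in the cube of half-side $\gamma'$ around $\lambda^*_{<k}$. Therefore~\eqref{eq:clock} gives
\[
F^r(\lambda_k^*+\gamma)\le-\tfrac12nc_1\gamma+1+2r\le-\beta n,\qquad
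F^{-r}(\lambda_k^*-\gamma)\ge\tfrac12nc_1\gamma-2r>0 .
\]
Hence $|a^r-\lambda_k^*|\le\gamma$. Since $0\le\eps W\le\beta n$, no $u\ge\lambda_k^*+\gamma$ belongs to $U^r$. This proves~\eqref{eq:local}, and decreasing $\beta$ gives the stated probability.

From now on, take $\beta$ from the claim for $(K,\delta)$, and let $\mathcal E$ be the event~\eqref{eq:local}. Set $\kappa=c_2/c_1$ and $\eta_0=\min\{\beta,1/(2\kappa)\}$.

\medskip\noindent
\textbf{Step 3: $\E[\Omega_k^r]\le C_kr$ for all $r\ge1$.} We use induction on $k$. By Step 1.a, the hypothesis for the earlier stages gives $\E[T_k^r]\le C'r$ for all $r\ge1$. Write $\omega_r=\E[\Omega_k^r]$, and suppose first that $r+1\le\beta n$.

Apply the second inequality of Lemma~\ref{lem:swap} to the intervals $I^r$, with $h(z,[a,b])=V(z,b)-V(z,a)$. Since $Z_N$ is independent of $D$, and Assumption~\ref{ass:reg} applies on $\mathcal E$,
\[
\omega_r\le n\,\E\bigl[v(b^{r+1})-v(a^{r+1})\bigr]
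\le\kappa n\,\E\bigl[R(\lh_{<k},a^{r+1})-R(\lh_{<k},b^{r+1})\bigr]+nMe^{-\beta n}.
\]
Now apply the first inequality of Lemma~\ref{lem:swap} to $A^{r+1}=Q_k^{r+1}\times I^{r+1}$, with $h(z,A)=\sup_AL_k(z;\cdot)-\inf_AL_k(z;\cdot)$. By \eqref{eq:osc} and \eqref{eq:drop},
\begin{align*}
n\,\E\bigl[R(\lh_{<k},a^{r+1})-R(\lh_{<k},b^{r+1})\bigr]
&\le\E\bigl[S(a^{r+2})-S(b^{r+2})+2T^{r+2}\bigr]\\
&\le4\,\E[T^{r+3}]+4r+9+\eps\,\omega_{r+2}.
\end{align*}
Since $\kappa\eps\le1/2$ and $ne^{-\beta n}\le1/\beta$, we obtain $\omega_r\le C''r+\omega_{r+2}/2$ for a constant $C''$.

If $r+1>\beta n$, the same inequality holds after enlarging $C''$, because $\omega_r\le nM\le2Mr/\beta$. The sequence $(\omega_r)$ is bounded by $nM$, so we may iterate:
\[
\omega_r\le C''\sum_{m\ge0}2^{-m}(r+2m)\le6C''r .
\]

\noindent
\textbf{Step 4: conclusion.} By Steps 1 and 3, $\E[T_k^2]$ and $\E[\Pi_k]$ are bounded uniformly in $n$. Also $\lh_k\in I_k^1\subset(0,1)$ on $\mathcal E$, so $\PP(\lh_k=0)\le e^{-\beta n}$. The theorem follows from~\eqref{eq:pk} and~\eqref{eq:risk}.
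\end{proof}

\subsection{An exchange property}

\begin{lemma}\label{lem:swap}
Let $A^r(D)$ be sets such that $A^r(D')\subseteq A^{r+1}(D)$ for all neighbors $D,D'$. Let $h(z,A)$ be bounded and non-decreasing in $A$ for inclusion. Under Assumption~\ref{ass:exch},
\[
n\,\E\,h(Z_N,A^r(D))\le\E\sum_{i=1}^nh(Z_i,A^{r+1}(D)),\qquad
\E\sum_{i=1}^nh(Z_i,A^r(D))\le n\,\E\,h(Z_N,A^{r+1}(D)).
\]
\end{lemma}
\begin{proof}
Let $D^{(i)}$ be $D$ with $Z_i$ replaced by $Z_N$. It is a neighbor of $D$. Exchanging $Z_i$ and $Z_N$ gives
\begin{align*}
\E\,h(Z_N,A^r(D))&=\E\,h(Z_i,A^r(D^{(i)}))\le\E\,h(Z_i,A^{r+1}(D)),\\
\E\,h(Z_i,A^r(D))&=\E\,h(Z_N,A^r(D^{(i)}))\le\E\,h(Z_N,A^{r+1}(D)).
\end{align*}
Sum over $i$.
\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:lower}

We use $g$ and $\phi$ from~\eqref{eq:gphi}. The function $g$ decreases from $1$ to $-1$ and vanishes on $[1/3,2/3]$, which is exactly where $\phi$ moves. In particular,
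\begin{equation}\label{eq:sign}
g(t)>0\ \Rightarrow\ \phi(t)=0,\qquad g(t)<0\ \Rightarrow\ \phi(t)=1 .
\end{equation}
All losses below are continuous. They are at least their level at $t=0$, and at most their level at $t=1$. They are therefore attainable, and every rule satisfies
\begin{equation}\label{eq:emp}
\max_{(L,\alpha)\in\F_k}\bigl\{S_L(\lh_k)/n-\alpha\bigr\}\ge-p_k .
\end{equation}

\subsection{Deterministic rules at any depth}

The construction works like a train of gears. Validity at stage $k$ prevents the clock of stage $k-1$ from advancing quickly as the sample changes. While that clock slowly crosses its range, stage $k$ is forced to cross its own range many times. The numbers of crossings multiply along the stages, but each crossing takes at least one change of the sample.

\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
Let $s=\rho/400$, so that $1/n\le s\le1/400$.

\medskip\noindent
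\textbf{Step 1: the losses.} Let $\psi$ equal $(-1)^\ell30s$ on $[90\ell s,\,90\ell s+80s]$ for each integer $\ell\ge0$, and be linear in between. Then $|\psi|\le1$ and $\psi$ is $6$-Lipschitz. For $j=1,\dots,M$, let $\chi_j(x)=\min\{1,(x-j+1)_+\}$, so that $\sum_j\chi_j(x)=x$ on $[0,M]$. Stage 1 has one loss, and each stage $k\ge2$ has $M$ losses:
\begin{align*}
L_1(z;t)&=\tfrac12+\tfrac14\bigl(z+g(t)\bigr),\\
L_{k,j}(z;\lambda,t)&=\tfrac12+\tfrac18\bigl(2g(t)+\psi(x)-z\chi_j(x)\bigr),\qquad x=M\phi(\lambda_{k-1}).
\end{align*}
All levels are $1/2$. The losses take values in $[0,1]$ and are $1$-Lipschitz in $x$. Assumptions~\ref{ass:own} and~\ref{ass:clock} thus hold with the clocks $M\phi(t)$.

Suppose that a valid deterministic permutation-invariant rule has $\max_kp_k\le s$ on every sample. Let $\lambda(m)$ be its output on a sample with $m$ entries equal to $1$. The mean of this sample is $\bar z_m=(2m-n)/n$. For $1\le m\le n$, consider a uniformly random ordering of $N$ points of which $m$ equal $1$. With $q=m/N$, validity under this law says that every loss satisfies
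\begin{equation}\label{eq:bag}
q\,L\bigl(1;\lambda(m-1)\bigr)+(1-q)\,L\bigl(-1;\lambda(m)\bigr)\le\tfrac12 .
\end{equation}
Call an integer interval $[m',m'']$ a \emph{$k$-sweep} if $\phi(\lambda_k(m'))=0$ and $\phi(\lambda_k(m''))=1$.

\medskip\noindent
\textbf{Step 2: there is a short $1$-sweep.} Let $m_-$ be the largest $m$ with $\bar z_m<-4s$, and let $m_+=\lfloor N/2\rfloor+1$. By~\eqref{eq:emp}, $\bar z_m+g(\lambda_1(m))\ge-4s$ for all $m$, so $g(\lambda_1(m_-))>0$. At $m=m_+$ we have $q>1/2$, so~\eqref{eq:bag} forces $g(\lambda_1(m_+-1))<0$ or $g(\lambda_1(m_+))<0$. By~\eqref{eq:sign}, the interval $[m_-,m_+]$ contains a $1$-sweep.

We have $m_-\ge n/2-2sn-1$, $m_+\le n/2+3/2$ and $sn\ge1$. Hence
\begin{equation}\label{eq:window}
m_+-m_-\le5sn,\qquad |\bar z_m|\le6s\ \ (m_-\le m\le m_+),\qquad |2m/N-1|\le5s\ \ (m_-<m\le m_+).
\end{equation}

\noindent
\textbf{Step 3: a speed limit.} Fix $k\ge2$, and write
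\[
x_m=M\phi(\lambda_{k-1}(m)),\qquad y_m=2g(\lambda_k(m))+\psi(x_m).
\]
By~\eqref{eq:emp}, $\max_j\{y_m-\bar z_m\chi_j(x_m)\}\ge-8s$. So $y_m\ge-14s$ for $m_-\le m\le m_+$. For $m_-<m\le m_+$, inequality~\eqref{eq:bag} for $L_{k,j}$ can be rearranged as
\[
(1-q)\bigl(y_m+\chi_j(x_m)-\chi_j(x_{m-1})\bigr)\le-q\,y_{m-1}+(2q-1)\chi_j(x_{m-1})\le14qs+5s .
\]
Since $q\le0.51$, we get $y_m+\chi_j(x_m)-\chi_j(x_{m-1})\le26s$ for every $j$.

In particular, each $\chi_j$ increases by at most $40s<1$ in one step. If $x_m>x_{m-1}$, the interval $[x_{m-1},x_m]$ therefore contains no cell $[j-1,j]$, and at most two of the $\chi_j$ change. Thus
\begin{equation}\label{eq:speed}
x_m>x_{m-1}\quad\Longrightarrow\quad x_m-x_{m-1}\le80s\ \text{ and }\ |y_m|\le26s .
\end{equation}

\noindent
\textbf{Step 4: sweeps multiply.} Let $[m',m'']\subseteq[m_-,m_+]$ be a $(k-1)$-sweep, so that $x_{m'}=0$ and $x_{m''}=M$. For $1\le\ell\le M/(90s)$, let $m_\ell$ be the first $m\in(m',m'']$ with $x_m\ge90\ell s$. The sequence $x$ increases at $m_\ell$, so~\eqref{eq:speed} gives $x_{m_\ell}\in[90\ell s,\,90\ell s+80s]$. Hence the $m_\ell$ are strictly increasing, and
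\[
2g(\lambda_k(m_\ell))=y_{m_\ell}-(-1)^\ell30s .
\]
By~\eqref{eq:speed}, this is positive for odd $\ell$ and negative for even $\ell$. By~\eqref{eq:sign}, the intervals $[m_1,m_2],[m_3,m_4],\dots$ are disjoint $k$-sweeps inside $[m',m'']$. There are $\lfloor M/(180s)\rfloor\ge M/(360s)$ of them.

By induction on $k$, the interval $[m_-,m_+]$ contains at least $(M/(360s))^{K-1}$ disjoint $K$-sweeps. Each has length at least one, so this number is at most $5sn$ by~\eqref{eq:window}. Therefore
\[
\rho^K\le M^{K-1}/n\le5\cdot360^{K-1}s^K<(400s)^K=\rho^K,
\]
which is a contradiction.
\end{proof}

\subsection{Arbitrary rules at depth two}

\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
Take the levels $1/4$ and $1/2$, and the losses
\[
L_1(z;t)=\tfrac14+\tfrac18\bigl(z+g(t)\bigr),\qquad
L_2(z;\lambda,t)=\bigl(1-t-\tfrac18(z+1)\phi(\lambda)\bigr)_+ .
\]
They are non-increasing in all parameters, $L_2(z;\lambda,1)=0$, and $\phi$ is a clock. Let $\E_\theta$ refer to i.i.d.\ data of mean $\theta$, together with any randomness of the rule. Let $\bar Z$ be the calibration mean. Put $s=1/(256\sqrt n)$ and $\tau=8/\sqrt n\le1/2$. Suppose that a valid rule has $\E_\theta[p_1]<s$ and $\E_\theta[p_2]<s$ for all $|\theta|\le\tau$.

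\medskip\noindent
\textbf{Step 1: the first stage must follow $\theta$.} Let $Y=\bar Z+g(\lh_1)$. Validity gives $\E_\theta Y\le0$, and~\eqref{eq:emp} gives $Y\ge-8p_1$. Hence $\E_\theta|Y|\le16s$, and
\[
\E_\theta|\theta+g(\lh_1)|\le16s+n^{-1/2}\le\tau/7 .
\]
By~\eqref{eq:sign} and Markov's inequality, $\PP_\tau(\phi(\lh_1)<1)\le1/7$ and $\PP_{-\tau}(\phi(\lh_1)>0)\le1/7$.

\medskip\noindent
\textbf{Step 2: this biases the second stage.} Let $w=\frac12\bigl(L_2(-1;\lh)-L_2(1;\lh)\bigr)$. Then $0\le w\le\phi(\lh_1)/8$, with equality on the right unless $\lh_2>3/4$. In that case $p_2>1/4$ by~\eqref{eq:emp}, which has probability at most $4s$. So $H(\theta)=\E_\theta[w]$ satisfies
\[
H(\tau)-H(-\tau)\ge\tfrac18\bigl(1-\tfrac27-4s\bigr)\ge\tfrac1{12}.
\]
The function $H$ is a polynomial, so $H'(\theta)\ge1/(24\tau)=\sqrt n/192$ for some $|\theta|\le\tau$. Differentiating the likelihood $\prod_i(1+\theta Z_i)/2$ gives, at this $\theta$,
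\[
\E_\theta\bigl[(\bar Z-\theta)w\bigr]=\frac{1-\theta^2}{n}\,H'(\theta)\ge\frac34\cdot\frac1{192\sqrt n}=s .
\]
On the other hand, $(\bar Z-\theta)w$ is the population risk of $L_2$ at $\lh$ minus its empirical risk. By validity and~\eqref{eq:emp}, its expectation is at most $\E_\theta[p_2]<s$. This is a contradiction.
\end{proof}

\end{document}
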